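\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathfrak X}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Mb}{\mathbf M}
\newcommand{\one}{\mathbf 1}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A sharp threshold between efficient correlation detection and low-degree
hardness in sparse symmetric block models with any number of communities}
\author{Claude}
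\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two graphs are subsampled with probability $s$ from a stochastic block model with $k$
symmetric assortative communities and constant average degree, and one of them is
relabeled at random. We consider testing this pair against two \emph{independent block
models} with the same marginals, all parameters being fixed and known. For every
$k\ge2$, on both sides of the Kesten--Stigum bound, we identify a threshold $s_*$. If
$s>s_*$, polynomial-time tests achieve arbitrarily small error. If $s<s_*$, there is
$c>0$ such that no polynomial of degree $n^c$ strongly separates the two models. The
threshold is the point where the $\chi^2$-information between two correlated
Galton--Watson trees, each marked with its Kesten--Stigum martingale limits, becomes
infinite. We make no assumption on the fixed points of belief propagation, so the
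result includes parameters where community detection is itself believed to be hard.
\end{abstract}

\tableofcontents

\section{Introduction}

Fix an integer $k\ge2$ and $\epsilon\in(0,1)$. We call the elements of $[k]$ colors.
Choose $\xi(1),\dots,\xi(k)\in\mathbb R^{k-1}$ with
$\langle\xi(c),\xi(c')\rangle=k\one_{\{c=c'\}}-1$, and put
$w(c,c')=1+\epsilon\langle\xi(c),\xi(c')\rangle$. For a uniform color $c$, the vector
$\xi(c)$ has mean zero and identity covariance.

\begin{defn}[Correlated and independent block models]
In the model $\mathcal S(n,d)$, the vertices of $[n]$ receive independent uniform
colors $\sigma_u$, and each pair $uv$ is then joined independently with probability
$d\,w(\sigma_u,\sigma_v)/n$. Let $\lambda>0$ and $s\in(0,1)$. Draw
$G\sim\mathcal S(n,\lambda)$, form $A$ and $B$ by independently keeping each edge of $G$
with probability $s$, and relabel $B$ uniformly at random. Let $\Pb$ be the law of
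$(A,B)$. Let $\Qb$ be the law of two independent samples of $\mathcal S(n,\lambda s)$.
\end{defn}

Chen, Ding, Gong and Li \cite{CDGL24} tested $\Pb$ against two Erd\H{o}s--R\'enyi graphs.
They found a low-degree transition at $s=\min\{\sqrt\alpha,1/(\lambda\epsilon^2)\}$,
where $\alpha\approx0.338$ is Otter's constant. Above the Kesten--Stigum (KS) bound
$\epsilon^2\lambda s=1$, that problem can be solved from $A$ alone, so it no longer
measures correlation. The same authors therefore asked about $\Pb$ against $\Qb$. They
predicted a threshold below $\sqrt\alpha$ above the KS bound and left the general case
open. We determine this threshold for all $k,\lambda,\epsilon$.

\begin{defn}[The threshold]\label{def-threshold}
The broadcast tree $\T_d$ has a root of uniform color, and a vertex of color $c$ has
independently $\operatorname{Poisson}(d\,w(c,c')/k)$ children of each color $c'$. Its
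\emph{shape} is the uncolored tree. If $\epsilon^2d>1$, each vertex $v$ has a martingale
limit \cite{KS66}
\[
W_v=\lim_{R\to\infty}(\epsilon d)^{-R}\sum_{u\text{ is $R$ generations below }v}\xi(\sigma_u)\,.
\]
A function of $\T_d$ is \emph{accessible} if it is a function of the shape together with
the vectors $W_v$, or of the shape alone when $\epsilon^2d\le1$. Let $\T^A,\T^B$ be the
root components of two independent $s$-subsamplings of $\T_{d/s}$. For an orthonormal
basis $(h_i)$ of the accessible functions in $L^2(\T_d)$, set
\[
\X(d,s)=\sum_{i,j}\big(\E[h_i(\T^A)h_j(\T^B)]\big)^2,\qquad
s_*=s_*(k,\lambda,\epsilon)=\inf\{s:\X(\lambda s,s)=\infty\}\,.
\]
\end{defn}

Thus $\X-1$ is the $\chi^2$-information between the accessible parts of the two trees.

\begin{thm}[Computational threshold, informal]\label{thm-main}
Fix $k\ge2$, $\lambda>0$ and $\epsilon,s\in(0,1)$.
\begin{enumerate}
\item[(1)] If $s>s_*$, randomized polynomial-time tests distinguish $\Pb$ from $\Qb$
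with arbitrarily small error.
\item[(2)] If $s<s_*$, there is $c>0$ such that no polynomial of degree at most $n^c$
strongly separates $\Pb$ and $\Qb$.
\end{enumerate}
\end{thm}

Let $\alpha_k$ be the radius of convergence of the generating function of rooted trees
with $k$-colored vertices, so that $\alpha_1=\alpha$.

\begin{thm}[Location of the threshold]\label{thm-location}
Let $k\ge 2$, $\lambda>0$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(1)] If $\epsilon^2\lambda\sqrt\alpha\le1$, then $s_*=\sqrt\alpha$. Otherwise
$\max\{\sqrt{\alpha_k},1/(\lambda\epsilon^2)\}\le s_*<\sqrt\alpha$.
\item[(2)] For fixed $\lambda,\epsilon$, we have
$s_*\to\min\{\sqrt\alpha,1/(\lambda\epsilon^2)\}$ as $k\to\infty$.
\item[(3)] For fixed $k,\epsilon$, we have $s_*\to\sqrt{\alpha_k}$ as $\lambda\to\infty$.
\end{enumerate}
\end{thm}

\begin{remark}
For $k\ge5$, distant colors in a broadcast tree can be informative below the KS bound
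\cite{Sly11}. An unrestricted observer may then know much more than the accessible
functions. Theorem~\ref{thm-main} shows that the smaller body of information sets the
threshold. For $k=2$, belief propagation has at most one nontrivial fixed point
\cite{YP22}. We know of no such theorem for all $k$ and all parameters above the KS
bound, and we do not need one.
\end{remark}

\begin{remark}
We obtain no closed formula for $s_*$ when $\epsilon^2\lambda\sqrt\alpha>1$, and we do not
treat $s=s_*$. Our tests are not polynomials, and they contain constants that depend on
the parameters and on the target error. Part~(2) of Theorem~\ref{thm-main} is
unconditional for polynomials, and is only evidence about other algorithms.
\end{remark}

\subsection{Backgrounds and related works}

\textbf{Correlated random graphs.} For Erd\H{o}s--R\'enyi graphs, signed tree counts
detect correlation when $s>\sqrt\alpha$ \cite{MWXY24}, and low-degree hardness holds
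below this value \cite{DDL25}. The information threshold at constant degree is
determined in \cite{Feng25}. Ganassali, Massouli\'e and Semerjian \cite{GMS24}
diagonalized the correlation between uncolored Poisson trees.
Lemma~\ref{lem-chaos} is a colored version of their expansion.

\textbf{Correlated block models.} The closest earlier work is \cite{CDGL25}. For $k=2$
and above the KS bound, it gives an efficient test of $\Pb$ against $\Qb$ slightly below
$\sqrt\alpha$, by attaching long paths to trees. The idea of combining path statistics
with tree counts comes from there. Below the KS bound, Li \cite{Li25} derived hardness
for $s<\sqrt\alpha$ at large degree from the low-degree conjecture.

\textbf{Low-degree tests.} Our null law is not a product measure. As in Sohn and Wein
\cite{SW25}, we expand in a larger space that includes the hidden colors; see also
\cite{SGSW26} for tests between two planted laws. Low-degree polynomials of the leaves
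of a broadcast tree were studied in \cite{KM22}. Huang and Mossel \cite{HM25} proved
that below the KS bound they say nothing about the root, up to degree exponential in
the depth. Proposition~\ref{prop-tree} extends this conclusion, in our model, to the
other side of the bound. It is related in spirit to the equivalence between
constant-degree polynomials and message passing in \cite{MW25}.

\subsection{Our contributions}

Giving the colors to the test proves hardness only for $s<\sqrt{\alpha_k}$. Reaching
$s_*$ takes three further steps.

\medskip\noindent (i) We show that low-degree polynomials of distant colors in a tree
reveal no more than very noisy observations of all colors. A norm of such a polynomial
starts out exponentially large in the degree. It improves by a fixed power every few
generations.

\medskip\noindent (ii) We transfer this statement to subgraph counts with up to $n^c$
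edges. Since there are exponentially many counts, the polynomially small error of a local
tree approximation is too large. We cut each subgraph into blocks and use exact
identities in all blocks at once. Each correction then affects only the blocks that it
touches.

\medskip\noindent (iii) As in \cite{DDL25,CDGL24}, dense subgraphs must be discarded. We
do this by inclusion--exclusion, at a cost controlled by the variance under $\Pb$. Hence
the lower bound concerns $\Pb$ itself, with no conditioning.

\subsection{Notations}

For a colored graph $F$, let $|F|$ and $v(F)$ be its numbers of edges and vertices, let
$w_e$ be the value of $w$ on an edge $e$, and set
\[
\mu(F)=\frac{\prod_{e\in F}w_e}{k^{v(F)}\Aut(F)}\,.
\]
Isomorphisms preserve colors and marks, and $\Aut$ counts automorphisms. Sums over
graphs are over isomorphism classes unless a vertex set is specified. Functions of trees
are invariant under isomorphism. We often use the orbit-counting identity: if $F$ can be
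equipped with a structure in $N$ ways, then
\begin{equation}\label{eq-orbit}
\sum_{\text{classes $X$ of structured copies of }F}\frac1{\Aut(X)}=\frac N{\Aut(F)}\,.
\end{equation}
Let $\mathcal G_b$ be the set of rooted trees in which no vertex has exactly $b$
children. Every tree with $\ell$ edges lies in $\mathcal G_b$ for some
$1\le b\le\sqrt{2\ell}+1$.

For an operator $T$, write $\|T\|_4=(\operatorname{tr}(T^*T)^2)^{1/4}$. This norm is
multiplicative under tensor products, monotone in $T^*T$, and at most
$\|T\|_{\rm HS}$. Also $\|TS\|_4\le\|T\|_4\|S\|$. Constants $C$ may change between lines.

\subsection{Organization of this paper}

Section~\ref{sec-framework} gives the formal statements and the tree expansion.
Section~\ref{sec-upper} constructs the test, and Section~\ref{sec-lower} proves
hardness. The appendices prove Lemma~\ref{lem-chaos} and Theorem~\ref{thm-location}.

\section{The low-degree polynomial framework}\label{sec-framework}

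Following \cite{BAH22}, a polynomial $f(A,B)$ \emph{strongly separates} $\Pb$ and $\Qb$
if both of its variances are $o((\E_\Pb f-\E_\Qb f)^2)$. Theorem~\ref{thm-main} is the
combination of the next two theorems.

\begin{thm}\label{thm-upper}
If $s>s_*$, there is $C$ with the following property. For every $\gamma>0$, some
randomized test runs in time $O(n^C)$ and has error probabilities under $\Pb$ and $\Qb$
summing to at most $\gamma$ for all large $n$.
\end{thm}

\begin{thm}\label{thm-lower}
If $s<s_*$, there are $c,C>0$ such that, uniformly over $f$ of degree at most $n^c$,
\[
|\E_\Pb f-\E_\Qb f|\le C\sqrt{\Var_\Qb f}+o(1)\sqrt{\Var_\Pb f}\,.
\]
\end{thm}

\subsection{An orthogonal expansion on trees}

A \emph{marked tree} is a colored tree with a finite list of vertices, repetitions
allowed, the first of which is the root. Its \emph{core} is the smallest subtree
containing the marks. For a given number of marks, let $\ell^2_x$ be the space of
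functions on finite marked trees with norm
\[
\|\phi\|_x^2=\sum_t\mu(t)x^{-|t|}\phi(t)^2\,.
\]
Let $\Mb_d$ be the law of $\T_d$, with each further mark summed over all vertices. Let
$N_t$ count the embeddings of $t$ that preserve colors and marks. Define
\begin{equation}\label{eq-y}
y_t=\frac1{\Aut(t)}\sum_LN_{t\setminus L}\prod_{e\in L}\Big(-\frac{dw_e}k\Big),\qquad
h_\phi=\sum_td^{-|t|}\phi(t)y_t\,,
\end{equation}
where $L$ runs over sets of unmarked leaves of $t$, identified with their edges.

For $Z\subset V(t)$, let $t\circ_Z\T$ be obtained by growing an independent broadcast
tree from every vertex of $t$ outside $Z$. We call the vertices in $Z$ \emph{closed}. Put
\begin{equation}\label{eq-closed}
\phi[t;Z]=\sum_{j\ge0}\frac1{k^jj!}\sum_{t'}\phi(t')\prod_{e\in t'\setminus t}(-w_e)\,,
\end{equation}
where $t'$ runs over all ways to attach $j$ numbered colored leaves to vertices in $Z$.

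\begin{lemma}\label{lem-chaos}
\begin{enumerate}
\item[(i)] The map $\phi\mapsto h_\phi$ is an isometry of $\ell^2_d$ onto $L^2(\Mb_d)$.
Functions of the shape correspond to vectors $\phi$ that do not depend on colors.
\item[(ii)] If $\phi$ has finite support, then
$\E h_\phi(t\circ_Z\T)=\sum_{t'}d^{-|t'|}\phi[t';Z\cap V(t')]$, where $t'$ runs over
the subtrees of $t$ that contain the core.
\item[(iii)] Let $d<d'$. Subsample $\T_{d'}$ with probability $d/d'$ and evaluate
$h_\phi$ on the root component, with value zero if a mark is lost. Averaging over the
subsampling gives the function $h_\phi$ associated with $d'$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app-chaos}. Let $\Hc_d\subset\ell^2_d$, with one mark,
correspond to the accessible functions. By (i) and (iii), we have
$\E[h_\phi(\T^A)h_\psi(\T^B)]=\langle\phi,\psi\rangle_{d/s}$. Hence $\X$ is given by the
norm of an inclusion map:
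\begin{equation}\label{eq-X}
\X(d,s)=\|\Hc_d\hookrightarrow\ell^2_{d/s}\|_4^4\,.
\end{equation}

An \emph{observation of strength $\delta$} at $v$ is a color $Y_v$ that copies $\sigma_v$
with probability $\delta$ and is uniform otherwise. Let $\Oc_d^\delta\subset\ell^2_d$
consist of those $\phi$ for which $h_\phi$ is almost everywhere equal to a function of
the marked shape and of independent observations at all vertices. This is a closed
subspace, and it increases with $d$ by (iii).

\begin{lemma}\label{lem-monotone}
For $d<d'$ there is $\delta\in[0,1)$, positive exactly when $\epsilon^2d>1$, such that
$\Hc_d\subset\Oc^\delta_d\subset\Hc_{d'}$. Moreover, $\X(d,s)$ is nondecreasing in both
variables.
\end{lemma}

\begin{proof}
If $\epsilon^2d\le1$, take $\delta=0$. Otherwise realize $\T_d$ by subsampling $\T_{d'}$.
At each $v\in\T_d$, pick at random a child lost in the subsampling and guess its color
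from its vector $W$ by maximum likelihood, breaking ties at random. If there is no such
child, guess uniformly. Given $\T_d$, these guesses are independent. By symmetry they are
observations of some strength $\delta<1$, and $\delta>0$ because
$\E[W_u\mid\sigma_u]=\xi(\sigma_u)$. Lemma~\ref{lem-chaos}(iii) now gives the second
inclusion. The first holds because $W_v$ is the $L^2$ limit of
$\delta^{-1}(\epsilon d)^{-R}\sum_u\xi(Y_u)$, summed over generation $R$ below $v$.

Monotonicity in $s$ is clear from \eqref{eq-X}. For each $\phi$, the function
$\log\|\phi\|_x^2$ is convex in $\log x$. Thus
$\|\phi\|_{d'/s}/\|\phi\|_{d'}\ge\|\phi\|_{d/s}/\|\phi\|_d$. Since
$\Hc_d\subset\Hc_{d'}$, the min--max principle gives monotonicity in $d$.
\end{proof}

\section{Correlation detection via counting marked trees}\label{sec-upper}

\subsection{Computing accessible functions}

In this subsection $A\sim\mathcal S(n,d)$ with $d$ arbitrary. Write $p_e=dw_e/n$ and
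$\hat A_F=\prod_{e\in F}(A_e-p_e)$. For finitely supported $\phi$ with one mark, define
\[
H_\phi(u)=\sum_Td^{-|T|}\phi(T)\hat A_T\,,
\]
where $T$ runs over the trees in the complete graph rooted at $u$, colored by $\sigma$.
We use the standard facts that neighborhoods in $A$ converge to $\T_d$, and that colored
tree counts and empirical laws of neighborhoods satisfy laws of large numbers.

\begin{lemma}\label{lem-local}
The difference between $H_\phi(u)$ and the value of $h_\phi$ on the neighborhood of $u$
tends to zero in probability, and $H_\phi(u)^2$ is uniformly integrable.
\end{lemma}

\begin{proof}
Expand $\hat A_T$ according to the set $J$ of edges that contribute $A_e$. Let $t$ be the
class of $T$ and $t'$ the root component of $J$. The other components are summed over
all positions. By the law of large numbers, the sum over embeddings is
$(-1)^{|t|-|J|}N_{t'}\prod_{e\in t\setminus t'}(dw_e/k)+o_P(1)$. For fixed $t'$ these
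terms cancel, unless all edges of $t\setminus t'$ touch $t'$. What remains is
\eqref{eq-y}. By orthogonality $\E H_\phi(u)^2\to\|\phi\|_d^2=\E h_\phi^2$, which gives
uniform integrability.
\end{proof}

Suppose $\epsilon^2d>1$ and take $\ell=O(\log n)$ with $(\epsilon^2d)^\ell\ge n^2$. We use
the path statistic of \cite{MNS18,HS17},
\[
S(u,x)=n(\epsilon d)^{-\ell}\sum_P\prod_{e\in P}(A_e-d/n)\,,
\]
where $P$ runs over self-avoiding paths of length $\ell$ from $u$ to $x$. It can be
computed up to $o_P(1)$ in polynomial time by color coding \cite{AYZ95,HS17}. Indeed, one
coloring gives an unbiased estimate bounded by $e^{\ell+1}$ times the sum of the absolute
values of the terms. This bound has polynomial mean, so polynomially many colorings
suffice. Put $\bar W_u^{j}=(\epsilon d)^{-j}\sum_{\operatorname{dist}(u,y)=j}\xi(\sigma_y)$.

\begin{lemma}\label{lem-path}
For $u\ne x$, we have $S(u,x)-\langle\bar W_u^j,\bar W_x^j\rangle\to0$ in probability as
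$n\to\infty$ and then $j\to\infty$.
\end{lemma}

\begin{proof}
Write $A_{yz}-d/n=\hat A_{yz}+(\epsilon d/n)\langle\xi(\sigma_y),\xi(\sigma_z)\rangle$.
Decompose $S(u,x)$ into orthogonal terms indexed by an edge set $F$ and a set $U$ of
vertices outside $V(F)\cup\{u,x\}$. Such a term is $\hat A_F$ times a function of the
colors on $V(F)\cup U\cup\{u,x\}$ that is centered in each color on $U$.

The terms where $F$ is a whole path have total squared norm at most
$n(\epsilon^2d)^{-\ell}=o(1)$. In any other term, $F$ consists of a path from $u$, a path
from $x$ (both possibly trivial), and some further paths. Let $i=|F|$, and let $r$ be
the number of further paths plus $|U|$. At most $(2\ell)^rn^{\ell-1-i-r}$ paths $P$
contain $F$ and $U$. Averaging a product of inner products along a stretch of $P$ over its
inner colors leaves the inner product of its two ends. So the coefficient is at most
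$C(\epsilon d)^{-i}(C\ell/n)^r$ in absolute value. The sum of $\E\hat A_F^2$ over all
$(F,U)$ with given $(i,r)$ is at most $(i+1)^{r+1}d^in^r$. These terms therefore have
squared norm at most
\[
C(i+1)(\epsilon^2d)^{-i}(C\ell^3/n)^r\,.
\]
Only $r=0$ and bounded $i$ matter. For those terms the coefficient is
$(1+o(1))(\epsilon d)^{-i}$ times the inner product at the two free ends. Pairs of
intersecting paths from $u$ and $x$ contribute $O(1/n)$ in $L^1$, so the sum over paths
of length at most $j$ factors. By Lemma~\ref{lem-local}, the two factors telescope to
$\bar W^j_u+o_P(1)$ and $\bar W^j_x+o_P(1)$.
\end{proof}

\begin{proposition}\label{prop-features}
Let $\phi_1,\dots,\phi_N\in\Hc_d$ and $\gamma>0$. There are truncations $\phi_i'$ to
trees of bounded size, with $\|\phi_i-\phi_i'\|_d\le\gamma$, and a polynomial-time
algorithm that computes $k!$ uniformly bounded arrays from $A$, with the following
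property. The arrays can be indexed, in a way that may depend on $\sigma$ and on the run
of the algorithm, as $(a_i^\zeta(u))_{i,u}$ by the permutations $\zeta$ of $[k]$ so that
\[
\limsup_n\E\frac1n\sum_u\big(a_i^\zeta(u)-H^\zeta_{\phi_i'}(u)\big)^2\le\gamma\,.
\]
Here $H^\zeta$ uses the colors $\zeta\sigma$. The exponent of the running time depends
only on $d,\epsilon,k$.
\end{proposition}

\begin{proof}
Approximate $h_{\phi_i}$ in $L^2$ by a bounded function of finitely many generations that
is supported on finitely many shapes and continuous in the vectors $W_v$. If
$\epsilon^2d\le1$, evaluate it on each neighborhood and apply Lemma~\ref{lem-local}.

Otherwise we also need to estimate the $W_v$ in probability, up to one permutation of
the colors. On the tree let $\bar W_v=\lim_j\bar W_v^j$. It equals $W_v$ at the root. If
$v$ has parent $p$, then
$W_v=(\bar W_v-\bar W_p/(\epsilon d))/(1-(\epsilon d)^{-2})$. So it suffices to estimate
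$\bar W_u^j$ for large $j$.

Fix vertices $x_1,\dots,x_m$. For each guess $c\in[k]^m$ of their colors, compute
$\hat W_u=m^{-1}\sum_iS(u,x_i)\xi(c_i)$. By Lemma~\ref{lem-path}, this is close to
$G_c\bar W^j_u$, where $G_c=m^{-1}\sum_i\xi(c_i)(\bar W^j_{x_i})^{\top}$. For the correct
guess and large $m$, the matrix $G_c$ is close to the identity with probability near $1$.
Select the guess for which the empirical law of $\hat W_u$ is closest, in bounded
Lipschitz distance, to a fine finite approximation of the law of $W=W_{\rm root}$. Then
the image of this law under $G_c$ is close to the law itself. The covariance of $W$ is a
positive multiple of the identity. By compactness, $G_c$ is therefore close to an
orthogonal map $G$ that preserves the law of $W$.

We claim that $G$ permutes the $\xi(c)$. This is clear for $k=2$. For $k\ge3$, generate
the colors by percolating the tree with probability $\epsilon$ and coloring the clusters
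independently. The martingale at generation $R$ is then $\sum_Cx_C\xi(\sigma_C)$, a sum
over clusters with $x_C\ge0$, and $\E x_C=1$ for the root cluster. Its second moments are
bounded. So are its fourth moments $m_R$, since the compound Poisson recursion gives
$m_{R+1}\le d(\epsilon d)^{-4}m_R+C(1+m_R^{3/4})$. Hence $\E\langle z,W\rangle^3$ is a
positive multiple of $\sum_c\langle z,\xi(c)\rangle^3$. The maximizers of this cubic on
the unit sphere are the directions $\xi(c)$, which proves the claim. Output the arrays
obtained by applying each of the $k!$ color permutations to $\hat W$.
\end{proof}

\subsection{The test}

Now let $s>s_*$ and $d=\lambda s$. By Lemma~\ref{lem-monotone} there are
$d_0=(1-\eta)d<d$ and $\lambda_0>\lambda$ with
\begin{equation}\label{eq-infinite}
\|\Hc_{d_0}\hookrightarrow\ell^2_{\lambda_0}\|_4=\infty\,.
\end{equation}
Split $[n]=V_0\cup V_1$ with $|V_1|=\lfloor\eta n\rfloor$. The graph $A[V_0]$ is a block
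model of degree $d_0+O(1/n)$, and $H_\phi$ now refers to this graph. For $b\ge1$ and
weights $a(u)$, $u\in V_0$, define
\[
X(a)=\frac1{\sqrt{n(1-\eta)\,b!\,(\eta d)^{b+1}}}\sum_{u\in V_0}a(u)
\sum_{\substack{x,x_1,\dots,x_b\in V_1\\\text{distinct}}}
\Big(A_{ux}-\frac dn\Big)\prod_{i=1}^b\Big(A_{xx_i}-\frac dn\Big)\,.
\]
Let $X^\circ(a)$ be the same expression with each $A_e-d/n$ replaced by $\hat A_e$.

\begin{lemma}\label{lem-gauss}
\begin{enumerate}
\item[(i)] Let $a$ depend only on $\sigma$, $A[V_0]$ and independent randomness. Then
$\E X^\circ(a)^2\le C\,\E\frac1n\sum_ua(u)^2$. If $a$ is bounded, then
$|X(a)-X^\circ(a)|\le o_P(1)+Z_n|\frac1n\sum_ua(u)\xi(\sigma_u)|$, where $Z_n$ is tight
and does not depend on $a$.
\item[(ii)] For finitely many finitely supported $\phi$, the variables $X^\circ(H_\phi)$
of the two graphs converge jointly to centered Gaussians. Within each graph the
covariance is $\langle\cdot,\cdot\rangle_{d_0}$. The cross-covariance is zero under
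$\Qb$. Under $\Pb$ it is a symmetric form $\mathsf C$ such that, if $\phi$ vanishes on
one-vertex trees,
\[
\mathsf C(\phi,\phi)\ge(1-\eta)(\eta s)^{b+1}\|\one_{\mathcal G_b}\phi\|_\lambda^2\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim is orthogonality. For the second, split each $A_e-d/n$ as in the
proof of Lemma~\ref{lem-path}. If $ux$ contributes $\hat A_{ux}$ and some $xx_i$
contributes its mean, the sum over $x_i$ gives a factor
$n^{-1}\sum_{y\in V_1}\xi(\sigma_y)+O(1/n)=o_P(1)$. The terms where $ux$ contributes its
mean sum to the inner product of $\frac1n\sum_ua(u)\xi(\sigma_u)$ with a vector that
depends only on $V_1$. The same splitting shows that this vector is tight.

(ii) Undo the relabeling of $B$, and condition on the colors and both partitions. Each
variable is $n^{-1/2}$ times a sum of $\hat A_F$ or $\hat B_F$ over trees $F$ of bounded
size, with bounded coefficients. In a joint moment of order $j$, a term vanishes unless
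every edge is used twice or more. So each component of the union contains at least two
of the $j$ trees, and it contributes $O(n)$. Only pairings survive in the limit, which
gives the Gaussian moments. Orthogonality gives the covariance within a graph.

For an unrooted tree $F$, let $\tilde\phi(F)=\sum\phi(t)$. The sum is over the ways to
write $F$ as a rooted tree $t$, an edge from its root to a new vertex $x$, and $b$ leaves
at $x$. Such a decomposition respects a random partition with probability
$(1-\eta)^{|t|+1}\eta^{b+1}+o(1)$. The two partitions are independent, and
$\E[\hat A_e\hat B_e\mid\sigma]=(1+o(1))sp_e$. Hence
\[
\mathsf C(\phi,\phi)=(1-\eta)(\eta s)^{b+1}\,b!\sum_F\mu(F)\lambda^{-(|F|-b-1)}\tilde\phi(F)^2.
\]
If $t\in\mathcal G_b$ has an edge, then $x$ is the only vertex of degree $b+1$, and the
decomposition is unique. Summing $\mu(F)$ over the colors of $x$ and its leaves gives
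$\mu(t)/b!$. This proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Let $\Hc'$ consist of the vectors in $\Hc_{d_0}$ that vanish on one-vertex trees. It has
finite codimension, so \eqref{eq-infinite} holds for $\Hc'$. For infinitely many $\ell$,
restriction to trees with $\ell$ edges then has $4$-norm at least $\ell^{-2}$ as a map
$\Hc'\to\ell^2_{\lambda_0}$. For each such $\ell$, some $b\le\sqrt{2\ell}+1$ satisfies
\[
\|\one_{\mathcal G_b}:\Hc'\to\ell^2_\lambda\|_4\ge\tfrac13\ell^{-3}(\lambda_0/\lambda)^{\ell/2}.
\]
The form $\mathsf C$ is a contraction, so it extends to $\ell^2_{d_0}$. Since
$(\eta s)^{b+1}=e^{-O(\sqrt\ell)}$, we can choose $b$ and orthonormal
$\phi_1,\dots,\phi_N\in\Hc'$ so that the matrix $\mathsf C=(\mathsf C(\phi_i,\phi_j))$ has
$\Lambda=\|\mathsf C\|_{\rm HS}^2$ as large as we wish.

Apply Proposition~\ref{prop-features} to $A[V_0]$ and $B[V_0]$. For each pair of output
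arrays, form the vectors $X^A,X^B\in\mathbb R^N$ with entries $X(a_i)$. Decide for $\Pb$
if $\langle X^A,\mathsf CX^B\rangle>\Lambda/2$ for some pair.

For independent standard Gaussian vectors this statistic has mean $0$ and variance
$\Lambda$. If their cross-covariance is $\mathsf C$, it has mean $\Lambda$ and variance at
most $2\Lambda$. Choose the accuracy in Proposition~\ref{prop-features} after $b$ and
$N$. By Lemma~\ref{lem-gauss}, under $\Qb$ each of the $k!^2$ statistics is then
arbitrarily close in law to the first case. Under $\Pb$, the statistic indexed by the
identity permutations is arbitrarily close to the second. By Chebyshev's inequality, the
total error is at most $(9\,k!^2+18)/\Lambda$ plus an arbitrarily small amount.
\end{proof}

\section{Low-degree hardness for the detection problem}\label{sec-lower}

Let $s<s_*$ and $d=\lambda s$. By Lemma~\ref{lem-monotone} we can fix
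$d<d_1<d_2<d_3<\lambda_2<\lambda_1<\lambda$ such that
$\|\Hc_{d_3}\hookrightarrow\ell^2_{\lambda_2}\|_4<\infty$ and
$\epsilon^{-2}\notin[d_1,d_2]$. We may write $d_1=(1+\eta)^3d$ with $\eta\le1$. Take
$\delta$ from that lemma for the pair $d_2<d_3$. Then, with one mark,
\begin{equation}\label{eq-finite}
\|\Oc^\delta_{d_2}\hookrightarrow\ell^2_{\lambda_2}\|_4<\infty\,,
\end{equation}
and either $\delta>0$ or $\epsilon^2d_1<1$. The degree is $D=\lfloor n^c\rfloor$, where
$c<1/20$ will be chosen last.

\subsection{Truncation on admissible graphs}

Let $\vartheta=C_1/\log n$, with $C_1$ a large constant. Call a graph \emph{admissible}
if every subgraph $J$ has $|J|\le(1+\vartheta)v(J)$.

Let $\mathcal I$ be the space of relabeling-invariant polynomials of one graph of degree
at most $D$, with the $L^2$ norm of $\mathcal S(n,d)$. Write
$\nabla_eg=g|_{A_e=1}-g|_{A_e=0}$ and $\nabla_F=\prod_{e\in F}\nabla_e$. For
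$g\in\mathcal I$ and a colored graph $F$ on $[v]$, possibly with isolated vertices, set
\[
\Phi(F)=(d/n)^{|F|}(n)_v\,\E[\nabla_Fg\mid\sigma\text{ agrees with $F$ on }[v]]\,.
\]
Here $(n)_v$ is a falling factorial. We set $\Phi=0$ on graphs with loops or multiple
edges. Let $\Phi^\circ(F)$ be $\Phi(F)$ centered in the color of each isolated vertex.
Expand $g$ in the $\hat A_F$ given $\sigma$, and then apply the Hoeffding decomposition
in the remaining colors. Parseval's identity reads
\begin{equation}\label{eq-parseval}
\E g^2=\sum_F\mu(F)\frac{(n/d)^{|F|}}{(n)_{v(F)}}\Phi^\circ(F)^2\prod_{e\in F}(1-p_e)
=(1+o(1))\sum_F\mu(F)d^{-|F|}n^{|F|-v(F)}\Phi^\circ(F)^2.
\end{equation}
We used that $\Phi^\circ(F)=0$ unless $|F|\le D$ and $v(F)\le2D$. Let $\mathsf M$ map $g$
to the array $(\Phi^\circ(F))$ over admissible $F$, with norm
\[
\|\mathsf Mg\|^2=\sum_{F\text{ admissible}}\mu(F)\lambda^{-|F|}n^{|F|-v(F)}\Phi^\circ(F)^2.
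\]

\begin{lemma}\label{lem-truncate}
If $\deg f\le D$, then
$|\E_\Pb f-\E_\Qb f|\le2\|\mathsf M\|_4^2\sqrt{\Var_\Qb f}+o(1)\sqrt{\Var_\Pb f}$.
\end{lemma}

\begin{proof}
Averaging over relabelings of $A$ and of $B$ preserves the means and does not increase
the variances. So assume that $f\in\mathcal I\otimes\mathcal I$, that $\E_\Qb f=0$, and
that $B$ is not relabeled under $\Pb$. Given $\sigma$, the pairs $(A_e,B_e)$ are
independent, with covariance $c_e=sp_e-p_e^2\in[0,sp_e(1-p_e)]$. Therefore
\[
\E_\Pb[f\mid\sigma]=\sum_Fc_F\,\E'[\nabla^A_F\nabla^B_Ff\mid\sigma],\qquad c_F=\prod_{e\in F}c_e\,.
\]
Here $F$ runs over edge sets in $[n]$, and under $\E'$ the graphs are independent given
the common $\sigma$. Let $\mathcal E$ be the mean of this sum restricted to admissible
$F$. It is the pairing of $f$ with a positive semidefinite form on $\mathcal I$. By
\eqref{eq-parseval}, this form is at most $2\mathsf M^*\mathsf M$. Thus
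$|\mathcal E|\le2\|\mathsf M\|_4^2\sqrt{\Var_\Qb f}$.

Write $\one\{F\text{ admissible}\}=\sum_{J\subset F}b_J$, so that $b_\emptyset=1$ and
$|b_J|\le2^{|J|}$. Summing first over $F\supset J$ gives
\[
\mathcal E=\sum_{|J|\le D}b_J\,\E_\Pb[c_J\nabla_J^A\nabla_J^Bf]
=\sum_{|J|\le D}b_J\,\E_\Pb\Big[f\prod_{e\in J}\chi_e\Big]\,,
\]
where $\chi_e$ takes the value $c_e(-1)^{x+y}/\Pb(A_e=x,B_e=y\mid\sigma)$ when
$(A_e,B_e)=(x,y)$. Given $\sigma$, the $\chi_e$ are independent and centered, with
variance at most $C/n$. Hence
\[
|\mathcal E-\E_\Pb f|^2\le\Var_\Pb f\sum_{0<|J|\le D}b_J^2(C/n)^{|J|}\,.
\]
If $b_J\ne0$, then $J$ is a union of minimal inadmissible sets. The function
$|J|-(1+\vartheta)v(J)$ is supermodular. It is positive on such sets and nonpositive on
their proper subsets, so it is positive on their nonempty unions. There are at most
$n^v9^jv^{j-v}$ edge sets with $v$ vertices and $j>v$ edges. The last sum is thus at most
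$\sum_{j>(1+\vartheta)v}C^jn^{-(j-v)/2}$, which is $O(n^{-1/4})$ when $C_1$ is large.
\end{proof}

It remains to prove that $\|\mathsf M\|_4=O(1)$.

\subsection{Low-degree polynomials on trees}

In this subsection trees have degree $d_1$, one or two marks, and a core with fewer than
$K$ vertices, where $K\ge2$ is fixed. The \emph{level} of a vertex is its distance from
the core, and $\T_{\le R}$ denotes the colored tree up to level $R$. Let
$\mathcal P(R,M,D')$ be the space of functions of $\T_{\le R}$ with two properties. They
vanish if $\T_{\le R}$ has more than $M$ vertices. For each shape, they are sums of
functions that each depend on at most $D'$ colors, all at level $R$.

\begin{proposition}\label{prop-tree}
There are $L$ and $c_0>0$ with the following property. Let $R\to\infty$ through
multiples of $L$, let $M\ge2$ and $D'\log M\le e^{c_0R}$, and let
$g_R\in\mathcal P(R,M,D')$ have norm at most $1$. Then every weak limit point of $g_R$
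is $h_\phi$ for some $\phi\in\Oc^\delta_{d_1}$.
\end{proposition}

\begin{proof}
Keep each observation independently with probability $\tau$. Let $\omega$ consist of the
whole shape and the retained observations.

\medskip\noindent\textbf{Choose $\tau$ so that single colors have little influence.}
Consider the tree with one mark $o$, and a vertex $u$ at level $L$. Let $P_u(c,c')$ be the
posterior law of $(\sigma_o,\sigma_u)$ given the shape and the retained observations
that lie in the branch of $o$ containing $u$ but outside the subtree of $u$. Since $w$
is bounded above and below, all entries of $P_u$ are comparable. Set
\[
\Delta_u=\max_{a,b,c,c'}\frac{P_u(c,a)P_u(c',b)}{P_u(c,b)P_u(c',a)}-1,\qquad
\chi_L=\E\sum_{u\text{ at level }L}\Delta_u^2\,.
\]
We claim that $\chi_L\to0$ for some $\tau$. If $\epsilon^2d_1<1$, take $\tau=0$, for which
$\chi_L\le C(\epsilon^2d_1)^L$.

If $\delta>0$, we use the pinning argument of \cite{Mon08}. First allow observations only
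up to a finite level. The quantity $\E|\E[\xi(\sigma_o)\mid\omega]|^2$ lies in $[0,k]$.
Its derivative in $\tau$ is the sum over $u$ of the gain from adding $Y_u$ to the other
data $\omega_{-u}$. This gain is at least
$C^{-1}\delta^2\E\|\operatorname{Cov}(\xi(\sigma_o),\xi(\sigma_u)\mid\omega_{-u})\|^2$.
Consider the event that $o$ is unobserved and has one child, and that $u$ has no child.
Under the measure that sums over $u$ at level $L$, it has probability
$(1-\tau)e^{-2d_1}$, independently of $P_u$. On this event $P_u$ is the posterior given
$\omega_{-u}$, so the covariance has norm at least $\Delta_u/C$. Integrate in $\tau$ and
remove the level restriction by Fatou's lemma. This gives
$\int_0^1(1-\tau)\sum_L\chi_L\,d\tau<\infty$, which proves the claim. Fix such a $\tau$,
and fix $L$ with $\chi_L\le1/8$.

\medskip\noindent\textbf{Define a weighted norm.}
We treat each core length separately, so we may normalize $\Mb_{d_1}$ to a probability
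measure and assume $\E g_R^2\le1$. Given $\omega$, the colors form a Markov chain on the
tree. Let $g^j$ be the conditional expectation of $g_R$ given $\omega$ and the colors up
to level $jL$. It depends only on $\omega$ and the colors at that level. Put
$\partial_vg=g-g|_{\sigma_v=1}$ and $\partial_U=\prod_{v\in U}\partial_v$. We will assign
weights $a_v>0$, each depending only on $\omega$ in the subtree of $v$, and study
\[
N_j=\E\sum_{U\subset\text{level }jL}(\partial_Ug^j)^2\prod_{v\in U}a_v^{-1}\,.
\]
At level $R$ set $a_v=a$, a small constant. There $\partial_Ug_R=0$ for $|U|>D'$, and
resetting one color multiplies a second moment by at most $k/(1-\epsilon)$. Hence
$N_{R/L}\le(CM/a)^{D'}$.

\medskip\noindent\textbf{Move up $L$ levels.}
Suppose the weights at level $(j+1)L$ satisfy $\E[a_u\mid\sigma_u]\le a'\le a$. Given
$\omega$, let $I_u$ be independent Bernoulli variables with means $\pi_u=a_u/(1+a_u)$,
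and put
\[
\tilde g=\prod_u\big(1+(I_u/\pi_u-1)\partial_u\big)g^{j+1}.
\]
This function depends on $\sigma_u$ only if $I_u=1$. Its average over $I$ is $g^{j+1}$,
and $\E\tilde g^2=N_{j+1}$.

For $v$ at level $jL$, let $Q_v^c$ be the law, given $\omega$ and $\sigma_v=c$, of the
variables $I_u$ below $v$ and the colors they reveal. Changing $c$ changes the law of
all colors below $v$ by a density at most $B_v=C^{\#\text{children of }v}$. If only $u$ is
revealed, the density is within $\Delta_u$ of $1$, where $\Delta_u$ is computed in the
subtree of $v$. Therefore, for all $c,c'$,
\[
\chi^2(Q_v^{c'}\|Q_v^c)\le\kappa_v:=\frac{a'}8+\sum_ua_u\Delta_u^2+B_v\sum_{u\ne u'}a_ua_{u'}\,.
\]
Given $\sigma_u$, the weight $a_u$ is independent of everything outside the subtree of
$u$. So $\E[\kappa_v\mid\sigma_v]\le a'(1/8+\chi_L+C_La')\le a'/2$, once $a$ is small.

Given $\omega$ and the colors at level $jL$, the variables
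$\psi_v=1-dQ_v^1/dQ_v^{\sigma_v}$ are independent and centered. Moreover,
$\partial_Ug^j$ is the conditional mean of $\tilde g\prod_{v\in U}\psi_v$. Bessel's
inequality gives the first of the bounds
\[
\E\sum_U(\partial_Ug^j)^2\prod_{v\in U}\kappa_v^{-1}\le N_{j+1}\,,\qquad
\E\sum_U(\partial_Ug^j)^2\prod_{v\in U}B_v^{-1}\le1\,.
\]
The second follows in the same way, with all colors revealed and $g^{j+1}$ in place of
$\tilde g$. By H\"older's inequality, for any $\theta\in(0,1]$ the weights
$a_v=B_v^{1-\theta}\kappa_v^\theta$ satisfy
\[
N_j\le N_{j+1}^\theta\,,\qquad\E[a_v\mid\sigma_v]\le(\E B_v)^{1-\theta}(a'/2)^\theta.
\]

\medskip\noindent\textbf{Iterate.}
Fix $\theta<1$ so that the last bound is at most $a$ when $a'=a$. Use this $\theta$ for
the first $\lfloor R/(2L)\rfloor$ steps. If $c_0<\log(1/\theta)/(2L)$, the norm is then
at most $2$ for large $R$. Use $\theta=1$ afterwards, which halves $a'$ at every step.

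For each fixed $j\ge1$ we obtain $N_j\le2$, with weights that tend to zero in mean. Hence
$\partial_Ug^j\to0$ in probability for $U\ne\emptyset$. The law of the colors at level
$jL$ given $\omega$ has full support and does not depend on $R$. So
$g^j-\E[g_R\mid\omega]\to0$ in probability, and also in $L^1$, being bounded in $L^2$.
Consequently $\E[g_R(y-\E[y\mid\omega])]\to0$ for every bounded function $y$ of finitely
many levels, and by density for every $y\in L^2$. Take $y$ to be a weak limit $h$. Then
$\E h^2=\E(\E[h\mid\omega])^2$, so $h$ is a function of $\omega$. It is therefore also a
function of the shape and the full set of observations.
\end{proof}

\begin{lemma}\label{lem-two}
With one or two marks, and with no restriction on the core,
$\|\Oc_{d_1}^\delta\hookrightarrow\ell^2_{\lambda_1}\|_4<\infty$.
\end{lemma}

\begin{proof}
For one mark this follows from \eqref{eq-finite}. Let $\phi\in\Oc^\delta_{d_1}$ have two
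marks and let $b\ge1$. For a non-root vertex $x$ of a rooted tree $t$, let $t\setminus x$
be $t$ without the subtree of $x$, with second mark at the parent of $x$. Define
$\tilde\phi(t)=\sum_x\phi(t\setminus x)$, summed over those $x$ that have exactly $b$
children, all of them leaves. By Cauchy--Schwarz and \eqref{eq-orbit},
\[
\|\tilde\phi\|_{d_2}^2\le\frac1{b!}\sum_t\mu(t)(|t|+b+1)d_2^{-|t|-b-1}\phi(t)^2
\le\frac{C^b}{b!}\|\phi\|_{d_1}^2\,.
\]
At degree $d_2$, formula \eqref{eq-y} shows that
\begin{equation}\label{eq-gadget}
h_{\tilde\phi}(\T)=\sum_xq_b(x)\,h_\phi(\T\setminus x)\,,
\end{equation}
where $q_b(x)$ is a polynomial in the number of children of $x$. This holds first for
finitely supported $\phi$, and then by continuity for each fixed core length. It follows
that $\tilde\phi\in\Oc^\delta_{d_2}$.

If $t\setminus x\in\mathcal G_b$, then $x$ is the only vertex contributing to
$\tilde\phi(t)$. Hence
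$\|\tilde\phi\|_{\lambda_2}^2\ge\lambda_2^{-b-1}\|\one_{\mathcal G_b}\phi\|_{\lambda_2}^2/b!$.
By \eqref{eq-finite}, the map $\one_{\mathcal G_b}:\Oc^\delta_{d_1}\to\ell^2_{\lambda_2}$
has $4$-norm at most $C^b$. So the trees with $\ell$ edges contribute at most
$(\lambda_2/\lambda_1)^{\ell/2}e^{O(1+\sqrt\ell)}$ to the norm in the statement, and this
is summable.
\end{proof}

\subsection{Reduction to blocks}

A \emph{hub} is a rooted colored tree whose branches at the root each have fewer than
$K$ vertices. A \emph{bridge} is a colored tree with two marks and fewer than $K$
vertices. Let $\mathcal T$ be either family. The number of its members with $\ell$ edges
is polynomial in $\ell$, so
\[
B^2:=4\sum_{t\in\mathcal T}(d_1/\lambda_1)^{|t|}<\infty\,.
\]
We take the larger of the two values of $B$. From now on, constants $C$ do \emph{not}
depend on $K$, whereas $B$ does.

A \emph{pattern} $\Sigma$ is a graph without isolated vertices. Its vertices are called
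\emph{blocks}, and each is designated a hub or, if it has degree two, possibly a bridge.
Given a tree for each block, we glue the trees by adding one \emph{junction} edge for
each edge of $\Sigma$. At a hub all junctions attach to the root. At a bridge they attach
to the two marks, in a fixed order.

\begin{lemma}\label{lem-cut}
Let $n$ be large. Let $F$ be admissible with $\ell\le D$ edges, and suppose all its
components have at least $K$ vertices. Then $F$ can be glued from hubs and bridges with
at most $60\ell/K$ junctions. A family of at most $C^{\ell/K}(2D)^{4\vartheta\ell}$
patterns suffices for all such $F$.
\end{lemma}

\begin{proof}
Take a rooted spanning tree of a component with $v$ vertices. Repeatedly select a deepest
vertex whose remaining subtree has at least $K$ vertices, and remove that subtree. This
selects at most $v/K$ vertices. Add the root, one other vertex, and the ends of the at
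most $1+\vartheta v$ non-tree edges. Close the set under taking lowest common ancestors.
The resulting set $X$ has $2\le|X|\le14v/K$.

Each component left after deleting $X$ has fewer than $K$ vertices, and is joined to $X$
by one or two edges. Those joined by two edges are the bridges. Each vertex of $X$,
together with the components joined only to it, is a hub. There are at most
$2|X|+1+\vartheta v\le30v/K$ junctions, and $v(F)\le2\ell$. After deleting at most
$2\vartheta\ell$ edges, the pattern has at most one cycle in each component. The number
of such patterns is exponential in the number of edges, and each deleted edge can be
restored in at most $(2D)^2$ ways.
\end{proof}

Fix one such gluing for each $F$. Divide the admissible graphs into \emph{classes}
$(\ell,\Sigma,F_0,m)$. Here $m$ is the number of isolated vertices, $F_0$ is the union of
the other components with fewer than $K$ vertices, and the remaining components have
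$\ell$ edges and pattern $\Sigma$. Write $r=|\Sigma|$.

\begin{proposition}\label{prop-class}
There are $C$, $\rho<1$ and $c_2>0$ with the following property. For $c\le c_2$, every
$K$, and all large $n$, the restriction of $\mathsf M$ to any class has $4$-norm at most
\[
C^{r+1}(\lambda_1/\lambda)^{\ell/2}(d_1/\lambda)^{|F_0|/2}(m+1)^k\rho^m.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Sum this bound over the classes. The sum over $m$ converges. So does the sum over $F_0$,
whose components have finitely many types. By Lemma~\ref{lem-cut}, what remains is at
most $C\sum_\ell(C^{1/K}e^{5C_1c}\sqrt{\lambda_1/\lambda})^\ell$. This is finite when $K$
is large and $c$ is small. Hence $\|\mathsf M\|_4=O(1)$, and Lemma~\ref{lem-truncate}
finishes the proof.
\end{proof}

\subsection{Bounds on a single class}

We first record the identity through which we use that $g$ cannot see the colors. For
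$Z\subset V(F)$, define
\begin{equation}\label{eq-graph-closed}
\Phi(F;Z)=\sum_{j\ge0}\frac1{k^jj!}\sum_{F'}\Phi(F')\prod_{e\in F'\setminus F}(-w_e)\,.
\end{equation}
Here $F'$ runs over the extensions of $F$ by $j$ numbered colored vertices and some
edges, such that every new edge meets $Z$ and no new vertex is isolated.

\begin{lemma}\label{lem-closed}
The value $\Phi(F;Z)$ does not depend on the colors in $Z$, and it vanishes if $|F|>D$.
\end{lemma}

\begin{proof}
Let $E_Z$ be the set of pairs in $[n]$ that meet $Z$ and are not edges of $F$. Setting
$A_e=0$ is the same as averaging over $A_e$ and subtracting $p_e\nabla_e$. So
\[
\E\big[(\nabla_Fg)|_{A_e=0\text{ for }e\in E_Z}\mid\sigma\big]
=\sum_{J\subset E_Z}\E[\nabla_{F\cup J}\,g\mid\sigma]\prod_{e\in J}(-p_e)\,.
\]
The left side does not involve the colors in $Z$. Average over the colors outside $F$ and
multiply by $(d/n)^{|F|}(n)_v$. Since $(n)_v\binom{n-v}j=(n)_{v+j}/j!$, the right side
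becomes \eqref{eq-graph-closed}. The second claim holds because $\deg g\le D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-class}]
All graphs in the class have the same value $\chi$ of $|F|-v(F)$. Call the $m$ isolated
vertices \emph{singletons}. Let $\mathsf Tg$ be the array of values of $\Phi^\circ$ on the
graphs formed from $F_0$, from any choice of hubs and bridges $t_i$ glued along $\Sigma$,
and from any coloring of $m$ numbered singletons. We measure it in the tensor product of
one space $\ell^2_{\lambda_1}$ for each block and one space $L^2([k])$, with uniform
measure, for each singleton.

A graph that can be glued along $\Sigma$ has at least $\Aut(\Sigma)$ labeled gluings.
By \eqref{eq-orbit}, the restriction $\mathsf M'$ of $\mathsf M$ to the class satisfies
\begin{equation}\label{eq-MT}
\|\mathsf M'g\|^2\le C^r\Big(\frac{\lambda_1}\lambda\Big)^\ell
\Big(\frac{d_1}\lambda\Big)^{|F_0|}\,\Theta\,\|\mathsf Tg\|^2,\qquad
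\Theta=\frac{n^\chi\mu(F_0)d_1^{-|F_0|}}{m!\,\Aut(\Sigma)}\,.
\end{equation}
We bound $\|\mathsf T\|_4$ in four steps.

\medskip\noindent\textbf{Step 1: Subtract exact relations.}
A \emph{state} of a block or a singleton is a marked tree with a set of closed vertices.
Given a state in every position, we glue the trees, add $F_0$, and evaluate
$\Phi(F;Z)$, where $Z$ is the union of the closed sets. Extend this evaluation
multilinearly. Call a linear combination of states \emph{null} if the evaluation is zero
whenever it occupies one position, whatever the other states are.

Let $M=n^{1/20}$ and $R=L\lfloor c_1\log n\rfloor$. Take $c_1$ so small that the measure
of $\{v(\T_{\le R})>M\}$ tends to zero. Take $c_2$ so small that
Proposition~\ref{prop-tree} applies with $D'=D+1$. For either kind of block, let
$\mathcal N$ be the orthogonal complement of $\mathcal P(R,M,D+1)$ within the functions
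of $\T_{\le R}$ supported on $\{v(\T_{\le R})\le M\}$. To $\nu\in\mathcal N$ associate the
finite combination of states
\begin{equation}\label{eq-relation}
[\nu]=\sum_t\Mb_{d_1}(\T_{\le R}=t)\,\nu(t)
\sum_{\text{core}\,\subset\,t'\subset t}d_1^{-|t'|}\,\big(t';Z_t\cap V(t')\big)\,,
\end{equation}
where $Z_t$ is the set of vertices of $t$ of level less than $R$. By
Lemma~\ref{lem-closed}, the evaluation of the inner sum is a sum of functions of at most
$D+1$ colors, all at level $R$. It is thus orthogonal to $\nu$, and $[\nu]$ is null.

Identify $\mathcal N$ with a subspace of $\ell^2_{d_1}$, and let $\mathsf Q$ be the
orthogonal projection onto it. For $t\in\mathcal T$, let $\nu_t\in\mathcal N$ represent
the functional $\phi\mapsto(\mathsf Q\phi)(t)$. In each block, replace $(t;\emptyset)$ by
$(t;\emptyset)-[\nu_t]$.

In $\Phi^\circ$, a singleton enters through the open one-vertex state, centered in its
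color. The closed one-vertex state, centered in its color, is null by
Lemma~\ref{lem-closed}. Subtract $\beta$ times the latter from the former, where
$\beta\in(0,1)$ will be a small constant. None of these replacements changes
$\mathsf Tg$.

\medskip\noindent\textbf{Step 2: Separate the interactions.}
Expand every $\Phi(F;Z)$ by \eqref{eq-graph-closed}. A new edge that is the only edge at
a new vertex adds a leaf to one block or singleton, exactly as in \eqref{eq-closed}. Call
all other new edges \emph{defects}. Number and orient the $q$ defects, and divide by
$2^qq!$. Their \emph{type} $\mathfrak d$ records three things for each of the $2q$ ends:
its color, whether it is closed, and its location. A location is a block, a singleton, a
vertex of $F_0$, or one of at most $q/2$ numbered new vertices. Only $q\le D$
contributes, and there are at most $(CD)^{2q}$ types with $q$ defects.

Within a block, the ends of defects become additional marks. Their positions are summed
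over the vertices of the state with the recorded color and status. No further
restriction is needed, since $\Phi$ vanishes on graphs that are not simple. For a fixed
type, the sums over states, positions and leaves therefore factor over the blocks and
singletons:
\begin{equation}\label{eq-factor}
\mathsf T=\sum_{\mathfrak d}c_{\mathfrak d}\;\Pi\Big(\bigotimes_i\mathsf Z_i^{\mathfrak d}\Big)
\Psi_{\mathfrak d}\,,\qquad|c_{\mathfrak d}|\le k^q.
\end{equation}
Here $\Psi_{\mathfrak d}g$ is the array of values of $\Phi^\circ$ on graphs glued from
$F_0$, the junctions, the defects, a marked tree for each block, and a star rooted at its
center for each singleton. We use $\ell^2_{d_1}$ for the blocks and $\ell^2_{d_1/\eta}$ for
the stars. Writing $\Phi^\circ$ in place of $\Phi$ is legitimate: an isolated vertex can
only be a singleton with no leaf and no defect, and its color is centered anyway.
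Finally, $\Pi$ projects onto arrays that are symmetric in the singleton colors. We may
insert it because $\mathsf Tg$ is symmetric in them.

\medskip\noindent\textbf{Step 3: Bound the factors.}
Suppose first that a block meets no defect. By Lemma~\ref{lem-chaos}(ii), the combination
\eqref{eq-relation} acts on an array $\phi$ as $\int\nu h_\phi\,d\Mb_{d_1}$. The factor is
thus $\mathsf Z=\one_{\mathcal T}(1-\mathsf Q):\ell^2_{d_1}\to\ell^2_{\lambda_1}$.

Let $y\perp\Oc^\delta_{d_1}$ and $h_n=(1-\mathsf Q)y$, viewed as functions on trees. The
functions $\one\{v(\T_{\le R})\le M\}\E[h_n\mid\T_{\le R}]$ lie in
$\mathcal P(R,M,D+1)$ and have the same weak limit points as $h_n$. By
Proposition~\ref{prop-tree}, $\|h_n\|^2=\langle h_n,y\rangle\to0$. Since
$\one_{\mathcal T}$ is a fixed Hilbert--Schmidt operator, it follows that
\[
\limsup_n\|\mathsf Z\|_4\le\|\Oc^\delta_{d_1}\hookrightarrow\ell^2_{\lambda_1}\|_4\,.
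\]
By Lemma~\ref{lem-two}, $\|\mathsf Z\|_4\le C$ for large $n$, with $C$ independent of $K$.

Next suppose that a block has $j\ge1$ additional marks. By Lemma~\ref{lem-chaos}(ii),
$[\nu]$ acts as
\[
\phi\longmapsto\int\nu(\T_{\le R})\sum_{u_1,\dots,u_j}h_\phi(\T;u_1,\dots,u_j)\,d\Mb_{d_1}\,,
\]
where the $u_i$ run over at most $M^j$ allowed positions in $\T_{\le R}$. By
Cauchy--Schwarz and Lemma~\ref{lem-chaos}(i), this functional has norm at most
$M^{j/2}\|\nu\|$. Also $\|\nu_t\|^2\le d_1^{|t|}/\mu(t)$. The state $(t;\emptyset)$ can be
dropped if $|t|>D$. Otherwise its functional has norm at most
$M^{j/2}(d_1^{|t|}/\mu(t))^{1/2}$, by Cauchy--Schwarz and \eqref{eq-orbit}. Summing over
$t\in\mathcal T$ gives $\|\mathsf Z_i^{\mathfrak d}\|_{\rm HS}\le BM^{j/2}$.

A singleton that meets no defect acts as $1-\beta$ times centering on the one-vertex
stars, plus $\beta$ times a bounded operator on the other stars. Boundedness follows from
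\eqref{eq-closed} and Cauchy--Schwarz. Its squared operator norm is therefore at most
$\rho^2:=(1-\beta)^2+C\beta^2$. Fix $\beta$ so that $\rho<1$. Any other singleton has
operator norm at most $C$. On the singleton factors, $\Pi$ has rank at most $(m+1)^k$.
There are at most $2r$ blocks. Altogether,
\begin{equation}\label{eq-Z}
\Big\|\Pi\bigotimes_i\mathsf Z_i^{\mathfrak d}\Big\|_4\le C^r(CB^2M)^q(m+1)^k\rho^m.
\end{equation}

\medskip\noindent\textbf{Step 4: Bound the arrays.}
We claim that
\begin{equation}\label{eq-Psi}
\Theta\,\|\Psi_{\mathfrak d}g\|^2\le2\,C^r(CD)^qn^{-q/2}\,\E g^2.
\end{equation}
Every graph $F'$ in the array satisfies $|F'|-v(F')\ge\chi+q/2$. Junctions and defects
change the weights by a factor of at most $C^{r+q}$. Different entries give
non-isomorphic graphs once the decomposition is recorded. The automorphisms of a
decomposed graph number at most $\Aut(F_0)\prod_i\Aut(t_i)$. So \eqref{eq-orbit} bounds
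the left side of \eqref{eq-Psi} by
\[
C^{r+q}n^{-q/2}\sum_{F'}\mu(F')d_1^{-|F'|}n^{|F'|-v(F')}\Phi^\circ(F')^2\,
\frac{\mathcal D(F')}{m!\,\Aut(\Sigma)}\,,
\]
where $\mathcal D(F')$ counts decompositions of $F'$, with a factor $\eta$ for each
singleton star that has a leaf.

The defects can be chosen in at most $(2D)^q$ ways, and they determine the new vertices.
The junctions and their identification with $\Sigma$ can be chosen in at most
$\binom{|F'|}r4^r\Aut(\Sigma)$ ways, and $\binom{|F'|}r\le(1+\eta)^{|F'|}\eta^{-r}$. The
choices of centers for the stars with a leaf have total weight at most
$(1+\eta)^{2|F'|}$. The other singletons are then determined, and all singletons can be
numbered in $m!$ ways. Hence
\[
\mathcal D(F')\le C^r(2D)^q(1+\eta)^{3|F'|}\,m!\,\Aut(\Sigma)\,.
\]
Since $d_1=(1+\eta)^3d$, claim \eqref{eq-Psi} follows from \eqref{eq-parseval}.

Combining \eqref{eq-factor}, \eqref{eq-Z} and \eqref{eq-Psi}, we obtain
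\[
\sqrt\Theta\,\|\mathsf T\|_4\le C^{r+1}(m+1)^k\rho^m\sum_{q\ge0}\big(CB^2MD^{5/2}n^{-1/4}\big)^q.
\]
The series is at most $2$ for large $n$, because $D\le M=n^{1/20}$. Together with
\eqref{eq-MT}, this proves the proposition.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem-chaos}}\label{app-chaos}

We use the Mecke formula and the following facts about a Poisson process $\mathcal Y$ of
finite intensity $\Lambda$ \cite[Chapters 4, 12 and 18]{LP17}. The multiple integral
$I_j(f)$ is the alternating sum, over subsets of the $j$ variables, of $f$ integrated
against $\Lambda$ in those variables and summed over distinct points of $\mathcal Y$ in
the others. Integrals of different orders are orthogonal, and together they span $L^2$.
For symmetric $f$ we have $\E I_j(f)^2=j!\|f\|^2$. Finally, if $\mathsf D^j$ denotes the
$j$-fold difference under adding points, then
\begin{equation}\label{eq-fock}
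\E[GG']=\sum_{j\ge0}\frac1{j!}\int\E[\mathsf D^jG]\,\E[\mathsf D^jG']\,d\Lambda^j.
\end{equation}

(i) First take one mark. Given the color of the root, the subtrees of its children form
a Poisson process. Put $\bar y_t=\Aut(t)y_t$. If $t$ has root color $c$ and branches
$t_1,\dots,t_j$, then
\[
\bar y_t=\one\{\sigma_{\rm root}=c\}\,I_j(\bar y_{t_1}\otimes\dots\otimes\bar y_{t_j})\,.
\]
This follows by induction on the depth: the integral of $\bar y_{t_i}$ is $dw_e/k$ if
$t_i$ is a single vertex attached by the edge $e$, and zero otherwise. The same induction
shows that the $y_t$ are orthogonal, that $\E y_t^2=\mu(t)d^{|t|}$, and that they span
the functions of any finite number of generations. This is (i) for one mark. With
several marks, a core $t_0$ has measure $\mu(t_0)d^{|t_0|}$, and the trees hanging from
it are independent. The function $y_t$ factors over these trees, so (i) follows by taking
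tensor products.

The Mecke formula gives
$\int N_th\,d\Mb_d=\Aut(t)\mu(t)d^{|t|}\E h(t\circ_\emptyset\T)$. Inserting this in
\eqref{eq-y} yields
\begin{equation}\label{eq-coefficient}
\phi(t)=d^{|t|}\sum_L(-1)^{|L|}\E h_\phi((t\setminus L)\circ_\emptyset\T)\,.
\end{equation}
The law of the shape does not depend on the root color. So a function of the shape has
coefficients that do not depend on colors. The converse follows from \eqref{eq-y} and
$\sum_{c'}w(c,c')=k$.

(ii) M\"obius inversion of \eqref{eq-coefficient} gives the case $Z=\emptyset$. In general,
let $\mathcal Y$ be the process of subtrees attached to $Z$ in $t\circ_\emptyset\T$, and
let $G$ be the conditional mean of $h_\phi$ given $\mathcal Y$. Apply \eqref{eq-fock} with
$G'=\one\{\mathcal Y=\emptyset\}/\Pr(\mathcal Y=\emptyset)$, for which
$\E\mathsf D^jG'=(-1)^j$. The left side is $\E h_\phi(t\circ_Z\T)$. On the right, each
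integration attaches a colored leaf to $Z$ with weight $dw_e/k$. In the formula for
$Z=\emptyset$, the operator $\mathsf D^j$ keeps exactly the subtrees that contain all $j$
new leaves. This gives (ii).

(iii) Averaging over the subsampling multiplies $N_t$ by $(d/d')^{|t|}$. By \eqref{eq-y},
it turns $d^{-|t|}y_t$ into the corresponding expression for $d'$. The general case
follows by continuity.\qed

\section{Proof of Theorem~\ref{thm-location}}\label{app-location}

Let $\mathsf R(x)=\sum x^{|t|}$, summed over uncolored rooted trees. By \cite{Otter48}, it
has radius of convergence $\alpha$, and
\[
\mathsf R(x)=\exp\Big(\sum_{j\ge1}x^j\mathsf R(x^j)/j\Big),\qquad\alpha\mathsf R(\alpha)=1\,.
\]
The inclusion $\ell^2_d\hookrightarrow\ell^2_{d/s}$ has singular values $s^{|t|/2}$. So
\eqref{eq-X} gives $\X(d,s)\ge\mathsf R(s^2)$, with equality if $\epsilon^2d\le1$, and
$\X(d,s)<\infty$ if $s^2<\alpha_k$. This proves (1), except for the strict inequality.

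\medskip\noindent\textbf{The strict inequality.}
Let $\epsilon^2d>1$ and suppose $\X(d,s)<\infty$. Consider the vectors in $\Hc_d$ that are
invariant under color permutations. Take an orthonormal basis $(\phi_i)$ of this space
that is also orthogonal in $\ell^2_{d/s}$, and put $\rho_i=\|\phi_i\|^2_{d/s}$ and
$x=\sum_i\rho_i^2$. The functions
$I_j(h_{\phi_{i_1}}\otimes\dots\otimes h_{\phi_{i_j}})$ of the children's subtrees are
invariant and accessible, since their compensators do not depend on the root color. They
are indexed by multisets and are orthogonal in both norms, with squared norm ratio
$\prod_l(s\rho_{i_l})$. Hence $x\ge\prod_i(1-s^2\rho_i^2)^{-1}$. Using
$e^{s^2x}\ge es^2x$, we get
\begin{equation}\label{eq-otter}
1\ge es^2\exp\Big(\sum_{j\ge2}\frac{s^{2j}}j\sum_i\rho_i^{2j}\Big)\,.
\end{equation}
Functions of the shape contribute $\mathsf R(s^{2j})$ to the inner sum. At $s^2=\alpha$,
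they alone make the right side equal to $1$.

There is also an invariant accessible function that is not a function of the shape.
Indeed, suppose the root has exactly two children $u,u'$. Given the shape, the law of
$(W_u,W_{u'})$ is equivalent to a product of two color-symmetric laws. So with positive
probability $\langle W_u,W_{u'}\rangle$ takes both signs given the shape. Take an
invariant unit vector $\phi\in\Hc_d$ orthogonal to the functions of the shape. It adds at
least $\|\phi\|_{d/s}^8$ to $\sum_i\rho_i^4$. By continuity, \eqref{eq-otter} fails for
some $s'<\sqrt\alpha$, and so $\X(d,s')=\infty$. If $\epsilon^2\lambda\sqrt\alpha>1$,
choose $d\in(\epsilon^{-2},\lambda\sqrt\alpha)$. Lemma~\ref{lem-monotone} then gives
$s_*\le\max\{s',d/\lambda\}<\sqrt\alpha$.

\medskip\noindent\textbf{A finite criterion.}
Let $d=\lambda s$. An \emph{$(N,q)$-space} is an $N$-dimensional subspace of $\Hc_d$,
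stable under color permutations, whose elements vanish on one-vertex trees and satisfy
$\|\phi\|_\lambda^2\ge q\|\phi\|_d^2$. We claim that $\X(d,s)=\infty$ if there is such a
space with
\begin{equation}\label{eq-criterion}
Nq^2>64(1-\epsilon^2)^{-2}s^{-4}.
\end{equation}
Take an orthonormal basis $(\phi_i)$ of the space. For a symmetric matrix $a$, put
$\phi_a(t)=\sum_{i,j}a_{ij}\phi_i(t_1)\phi_j(t_2)$ if the root of $t$ has exactly two
branches $t_1,t_2$, and $\phi_a(t)=0$ otherwise. This corresponds to a double integral
whose compensators vanish, so it is accessible. Let $G_c$ be the Gram matrix in
$\ell^2_x$ of the restrictions of the $\phi_i$ to root color $c$, and let $G=\sum_cG_c$.
Then
\[
\|\phi_a\|_x^2=\frac1{2x^2}\Big\langle a,\Big((1-\epsilon^2)\,G\otimes G
+\epsilon^2k\sum_cG_c\otimes G_c\Big)a\Big\rangle\,.
\]
For $x=\lambda$, the operator in parentheses is at least $(1-\epsilon^2)q^2$. For $x=d$,
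its trace is $N^2$, because $\operatorname{tr}G_c=N/k$. On symmetric matrices it
therefore has at least $N^2/4$ eigenvalues that are at most $4$. Their eigenspaces give
an $(N',q')$-space with $N'\ge N^2/4$ and $q'=(1-\epsilon^2)s^2q^2/4$. Under
\eqref{eq-criterion}, iteration sends $Nq^2$ to infinity. Since $\X(d,s)\ge Nq^2$, the
claim follows.

\medskip\noindent\textbf{Proof of (2).}
Let $\epsilon^2d>1$. For $z\in\mathbb R^{k-1}$, the coefficient vector $\phi_z$ of
$\langle z,W_{\rm root}\rangle$ is supported on paths starting at the root. Its value on a
path of length $i$ ending in color $c$ is $\epsilon^{-i}\langle z,\xi(c)\rangle$. Thus
$\|\phi_z\|_d^2=|z|^2/(1-1/(\epsilon^2d))$. Define $\tilde\phi_z$ as in
Lemma~\ref{lem-two}, with $b=1$ and with $x$ restricted to the children of the root. It
is accessible by \eqref{eq-gadget}. At most two vertices $x$ contribute to any value, so
$\|\tilde\phi_z\|_d^2\le2d^{-2}\|\phi_z\|_d^2$. Paths of length two give
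$\|\tilde\phi_z\|_\lambda^2\ge\lambda^{-2}|z|^2$. We obtain a $(k-1,q)$-space with
$q=s^2(1-1/(\epsilon^2d))/2$, which satisfies \eqref{eq-criterion} for large $k$. This
holds for every $s\in(1/(\lambda\epsilon^2),1)$, and with (1) it proves (2).

\medskip\noindent\textbf{Proof of (3).}
Let $s>\sqrt{\alpha_k}$, and let $N_\ell$ be the number of colored rooted trees with
$\ell$ edges. Fix $\ell$ so that $(N_\ell-k,\,s^\ell/2)$ satisfies \eqref{eq-criterion}.
As $d\to\infty$, the vector $W_u$ identifies $\sigma_u$ with probability tending to $1$.
A plurality vote over the children then identifies the color of a vertex with error
probability $e^{-\Omega(d)}$. All moments of $y_t$, and of the size of the first $\ell$
generations, are polynomially bounded in $d$. So using the estimated colors changes each
$y_t$ with $|t|=\ell$ by $o(\|y_t\|)$ in $L^2$. Project the span of these $y_t$ onto the
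accessible functions, and impose the $k$ conditions of vanishing on one-vertex trees. For
large $d$, this gives an $(N,s^\ell/2)$-space with $N\ge N_\ell-k$. Hence $s_*\le s$ for
large $\lambda$.\qed

\end{document}
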